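# A SHORT PROOF OF CORRECTNESS OF THE SIGN ACCORD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Rohn's theorem that, for arbitrary $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the sign accord algorithm (in exact arithmetic) stops either with a solution of $Ax+B|x|=b$, or with a correct report that some singular matrix $S$ satisfies $|S-A|\le|B|$. The proof uses one pivot identity, one difference quotient and the pigeonhole principle. Whenever singularity is reported, it exhibits such an $S$ in the form $A+BD$ with $D$ diagonal and $|D|\le I$.

## 1. Introduction

Our subject is the absolute value equation

$$Ax+B|x|=b, \tag{1.1}$$

with data $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$; see [3] for a survey. The sign accord algorithm for it originates in Rohn's work on interval linear equations [6]. In [8, Theorem 3.1] Rohn proved that, for arbitrary data, it either solves (1.1) or correctly reports that the interval matrix

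$$[A-|B|,\,A+|B|]=\{\,S \mid |S-A|\le |B|\,\}$$

contains a singular matrix. His later report [9] modifies the algorithm so that such a matrix is always returned with the report.

The algorithm is a counterpart of Murty's least-index method [4] for the linear complementarity problem. Finiteness of that method has a short proof based on $P$-matrix theory [7]. It also follows by induction from the unique sink property of Stickney and Watson [12]; see [2, Section 3]. To obtain Rohn's theorem along either route, one must still translate (1.1) into a complementarity problem, establish the $P$-property, and justify the algorithm's updates and singularity tests.

We prove the whole theorem, for the unmodified algorithm, without quoting any of these results (Theorem 3.1). Three things make the proof simpler than that of [8].

- At the critical exit, two different iterates solve *one and the same* equation $Ax+Bf(x)=b$, where the components of $f$ are 1-Lipschitz. A subtraction then gives the singular matrix. This replaces the singularity criterion and the sign lemma [8, Propositions 2.2 and 2.4], as well as the analysis of sign products.
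- The two iterates are located using bounds that the algorithm itself enforces. There is no regularity hypothesis to be contradicted and no induction on the selected index.
- We track linear equations instead of inverses. Both Sherman–Morrison formulas and all determinants drop out.

The ingredients have precedents. Comparing two consecutive selections of an index, and the geometric sum that counts selections, are Rohn's ideas [6], [7], [8]. The uniqueness principle behind the first item is akin to the unique-completion property [2, Lemma 2.3]. Proposition 2.1 is an inverse-free form of the usual rank-one update [11]. Proposition 2.2 is the classical difference-quotient argument, see Sandberg and Willson [10] and Neumaier [5, Chapter 6]. Our contribution is the proof assembled from them. (The methods of [5], [7], [9] and [10] are described from memory; no proof below depends on these sources.)

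Section 2 contains the two auxiliary results and Section 3 the main proof. Sections 4 and 5 give consequences that the main proof does not use.

Absolute values and inequalities are entrywise. We write $e_k$ for the $k$th unit vector, $e$ for the all-ones vector, and $C_{\bullet k}$, $C_{k\bullet}$ for column $k$ and row $k$ of $C$. The vector $\operatorname{sgn}x$ has entry $1$ where $x_j\ge0$ and $-1$ elsewhere. For $d\in\mathbb R^n$ we put

$$T_d=\operatorname{diag}(d_1,\dots,d_n),\qquad M_d=A+BT_d .$$

If $|d|\le e$, then $|M_d-A|=|B|T_{|d|}\le|B|$, so $M_d\in[A-|B|,A+|B|]$. All arithmetic is exact.

## 2. Auxiliary results

The first proposition describes a change in one entry of the vector $z$ in $M_z$.

**PROPOSITION 2.1.** *Let $M_zc=-Be_k$, and let $d=z+te_k$ with $t\in\mathbb R$.*

(i) *If $tc_k=1$, then $M_dc=0$.*

(ii) *If $tc_k\ne1$ and $\alpha=t/(1-tc_k)$, then $M_d(w+\alpha w_kc)=M_zw$ for each $w\in\mathbb R^n$.*

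*Proof.* For each $w$ we have $M_dw=M_zw+tw_kBe_k$. In particular $M_dc=(tc_k-1)Be_k$, which gives (i). In case (ii) it gives $M_d(\alpha w_kc)=-tw_kBe_k$; add this to the first identity. $\square$

The second proposition turns two solutions into a singular matrix.

**PROPOSITION 2.2.** *Let $f(x)=(f_1(x_1),\dots,f_n(x_n))^T$, where $|f_j(s)-f_j(t)|\le|s-t|$ for all $j$ and all real $s,t$. Suppose that $x'\ne x''$ both solve $Ax+Bf(x)=b$, and put*

$$d_j=\frac{f_j(x'_j)-f_j(x''_j)}{x'_j-x''_j}\quad\text{if }x'_j\ne x''_j,\qquad d_j=0\quad\text{otherwise.} \tag{2.1}$$

*Then $|d|\le e$ and $M_d$ is singular.*

*Proof.* The assumption on $f$ gives $|d|\le e$. Since $f(x')-f(x'')=T_d(x'-x'')$, subtracting the two equations gives $M_d(x'-x'')=0$. $\square$

## 3. The sign accord algorithm

Fig. 3.1 shows Rohn's algorithm, with labels added to its four singularity exits. A pass through the loop *selects* the index $k$ computed in its first line. The pass is *completed* if it does not end at an exit.

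```
function [x, S, flag] = signaccord(A, B, b)
x = [ ];  S = [ ];  flag = 'singular';
if A is singular, S = A; return, end                      (E1)
p = 0 ∈ ℝⁿ;  z = sgn(A⁻¹b);
if A + BT_z is singular, S = A + BT_z; return, end        (E2)
x = (A + BT_z)⁻¹b;  C = −(A + BT_z)⁻¹B;
while z_j x_j < 0 for some j
    k = min{ j | z_j x_j < 0 };
    if 1 + 2 z_k C_kk ≤ 0
        S = A + B(T_z + (1/C_kk) e_k e_kᵀ);
        x = [ ]; return                                   (E3)
    end
    p_k = p_k + 1;
    if log₂ p_k > n − k, x = [ ]; return, end             (E4)
    z_k = −z_k;
    α = 2 z_k / (1 − 2 z_k C_kk);
    x = x + α x_k C_•k;
    C = C + α C_•k C_k•;
end
flag = 'solution';
```

FIG. 3.1. *The sign accord algorithm of* [8].

**THEOREM 3.1.** *For all $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the algorithm of Fig. 3.1 stops after at most $2^n-1$ completed passes. If it reports a solution, then $x$ solves (1.1). If it reports singularity, then $[A-|B|,A+|B|]$ contains a singular matrix $M_d$ with $|d|\le e$. At (E1), (E2) and (E3) the returned $S$ is such a matrix. At (E4) one is obtained from two iterates of the run by (2.1), with $f$ as in (3.2) below.*

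**Comment 1.** The statement in [8] adds that a singular matrix is found "in most cases". As Comment 2 there explains, this means at every singularity exit except (E4), whose rarity is an experimental observation. Thus Theorem 3.1 contains all the mathematical assertions of that statement.

**Comment 2.** An exponential bound is unavoidable for this algorithm: Chen and Xia [1, Theorem 3.1] give instances requiring $2^{n-1}-1$ passes.

*Proof.* We treat termination, the updates, and the exits in turn.

*1. Termination.* A completed pass selecting $k$ raises $p_k$ by one and, because of the test (E4), leaves $p_k\le2^{n-k}$. Hence at most $\sum_{k=1}^n2^{n-k}=2^n-1$ passes are completed.

*2. Invariant.* Whenever the **while** condition is tested, $z$ is a $\pm1$-vector and

$$M_zx=b,\qquad M_zC=-B. \tag{3.1}$$

This holds initially. Suppose it holds at the start of a completed pass, and put $c=C_{\bullet k}$ and $t=-2z_k$, using the values at that moment. Then $M_zc=-Be_k$ and $1-tc_k=1+2z_kC_{kk}>0$. The pass replaces $z$ by $z+te_k$ and computes $\alpha=t/(1-tc_k)$. It then applies the map $w\mapsto w+\alpha w_kc$ to $x$ and to every column of $C$. By Proposition 2.1(ii), this preserves (3.1).

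*3. Correctness.* If the **while** condition fails, then $T_zx=|x|$, so (3.1) shows that $x$ solves (1.1). At (E1) and (E2) the returned matrices are $M_0$ and $M_z$, and they have just been found singular. Two exits remain.

*3.1. Exit (E3).* Put $c=C_{\bullet k}$. From $1+2z_kc_k\le0$ we get $c_k\ne0$. The returned matrix is $S=M_d$ with $d=z+(1/c_k)e_k$, and $Sc=0$ by Proposition 2.1(i). Moreover $|d|\le e$, because $d_j=z_j$ for $j\ne k$ and

$$d_k^2=1+\frac{1+2z_kc_k}{c_k^2}\le1 .$$

*3.2. Exit (E4).* Counting the present pass, $k$ has been selected $2^{n-k}+1$ times, so there are $2^{n-k}$ gaps between its consecutive selections. By step 1, indices larger than $k$ have been selected at most $\sum_{j>k}2^{n-j}=2^{n-k}-1$ times in all. Some gap therefore contains no selection of a larger index.

Let $(z',x')$ and $(z'',x'')$ be the values of $(z,x)$ at the two selections of $k$ that bound this gap. Then $z''_k=-z'_k$, and $z''_j=z'_j$ for $j>k$. At both selections $k$ is the least index with $z_kx_k<0$, so both pairs satisfy $T_zx=f(x)$, where

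$$f(x)=\big(|x_1|,\dots,|x_{k-1}|,\ -|x_k|,\ z'_{k+1}x_{k+1},\dots,z'_nx_n\big)^T. \tag{3.2}$$

By (3.1), both $x'$ and $x''$ solve $Ax+Bf(x)=b$. They are different, since $z'_kx'_k<0<z'_kx''_k$. Each component of $f$ is 1-Lipschitz, so Proposition 2.2 gives the required singular matrix. $\square$

## 4. Theorem of the alternatives

Theorem 3.1 finds its singular matrices among the $M_d$, and this identifies a larger class of problems on which the algorithm must succeed. The alternative below is known: Wu and Shen [13, Theorem 3.2] derive it from $P$-matrix theory. Here it follows from the algorithm.

**THEOREM 4.1.** *For all $A,B\in\mathbb R^{n\times n}$, exactly one of the following holds:*

(i) *equation (1.1) has a unique solution for every $b\in\mathbb R^n$;*

(ii) *$M_d$ is singular for some $d$ with $|d|\le e$.*

*In case (i) the sign accord algorithm finds the solution for every $b$.*

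*Proof.* If (ii) fails, the algorithm returns a solution by Theorem 3.1. It is unique by Proposition 2.2 with $f(x)=|x|$.

Now let $M_dv=0$ with $v\ne0$ and $|d|\le e$, and put

$$x'=\tfrac12(T_d|v|+v),\qquad x''=\tfrac12(T_d|v|-v).$$

Since $|d|\le e$, we have $|x'|=\tfrac12(|v|+T_dv)$ and $|x''|=\tfrac12(|v|-T_dv)$. Thus $x'-x''=v$ and $|x'|-|x''|=T_dv$. It follows that $Ax'+B|x'|=Ax''+B|x''|$, so (i) fails. $\square$

Case (i) can hold even when the interval matrix contains a singular matrix. Take

$$A=I,\qquad B=\frac23\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$

As $\|B\|_2=2\sqrt2/3<1$, every $M_d$ with $|d|\le e$ is nonsingular. Yet $[A-|B|,A+|B|]$ contains the singular matrix $I-\frac12ee^T$.

## 5. Implementation

The algorithm of Fig. 3.1 does not keep the two iterates used in step 3.2. They can be kept in $O(n^2)$ memory, which is essentially the modification of [9]. For each index, record the pair $(z,x)$ at its latest selection, and erase the record when a larger index is selected.

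If $k$ is selected while its record exists, then the recorded and current pairs bound a gap of the kind used in step 3.2. We may then stop and return the singular matrix $M_d$ given by (2.1) and (3.2). The count in step 3.2 shows that this happens before (E4) can be taken. With this addition, every run returns either a solution of (1.1) or a singular matrix in $[A-|B|,A+|B|]$.
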